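# Multiple Kernel Learning to High Accuracy in Cube-Root Many Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work proposes a multi-epoch method for ℓ_p-norm multiple kernel learning (MKL) with $F$ kernels and $n$ samples. For every $1\le p<\infty$ and every nonnegative convex loss, it reaches an error of $\varepsilon$ times the loss of the zero predictor in
$$O\big(\min\{F^{1/3},\,n^{1/3}\log F\}\cdot\log(1/\varepsilon)\big)$$
epochs. The bound does not depend on $p$ or on a condition number. An epoch makes $O(\log F)$ passes over the kernel matrices and solves $O(\log F)$ subproblems, each with one combined kernel and $O(F)$ linear side terms. Standard interior-point bounds have a square root in place of the cube root.

The method also solves convex quadratically constrained programs over a box, with $F\ge n$ dense constraints, to high accuracy in $\tilde O(Fn^{7/3})$ expected arithmetic operations. For $p=1$ and large $n$, the exponent of $F$ in the epoch bound is optimal among deterministic methods that access the kernels through batches of matrix products and linear solves.

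## 1 Introduction

An MKL solver should cope with many samples, many kernels and very small errors at the same time. Alioscha-Perez et al. [1] pursue this goal by alternating single-kernel epochs with updates of the kernel coefficients. They aim at a logarithmic dependency on $1/\varepsilon$ and a sub-linear one on $F$, with no deterioration as $p$ approaches 1. Their bound requires a smooth loss and $p>1$, and it is linear in the condition number.

The sparse case $p=1$ is a convex quadratically constrained quadratic program (QCQP) [2]. Interior-point methods solve it to high accuracy in about $\sqrt F\log(1/\varepsilon)$ iterations [3], each of which reads all the kernel matrices. Cube-root bounds are known for closely related problems, but with a polynomial dependency on $1/\varepsilon$ [4, 5].

In this work, we obtain the cube root and the logarithm together, uniformly in $p$. Each epoch enforces the linearizations of all the quadratic constraints, so that a step of length $\eta$ feels a violation only through a factor $\eta^2$. Either this step is safe, or some violation has order $\eta^{-2}$ and yields a large dual gain. Balancing the two outcomes gives $\eta\approx F^{-1/3}$, and leverage scores then replace $F$ by $n$.

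## 2 Related Works

Table 1 compares the relevant bounds. For QCQP, Anstreicher [6] reduced the number of interior-point iterations to $(Fn)^{1/4}$ when $F>n$. The universal barrier [3] gives $\sqrt n$, but is expensive to evaluate. Manoj and Patel [5] minimize a maximum of least-squares losses with $\tilde O(\min\{F,n\}^{1/3}\varepsilon^{-2/3})$ linear solves. For rank-one kernels and fixed $p>1$, the regression methods of [7, 8] have an exponent below $1/3$, with a factor that diverges as $p\to1$.

| Method | Setting | Step | Number of steps |
|---|---|---|---|
| Logarithmic barrier [3] | QCQP | Newton | $\sqrt F\log(1/\varepsilon)$ |
| Volumetric barrier [6] | QCQP, $F>n$ | Newton | $(Fn)^{1/4}\log(1/\varepsilon)$ |
| Cutting planes [9] | QCQP | Subgradient | $n\log(1/\varepsilon)$ |
| Ball acceleration [5] | Min-max least squares | Linear solve | $\min\{F,n\}^{1/3}\varepsilon^{-2/3}$ |
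| Reweighting [7, 8] | Rank-one regression, $p>1$ | Linear solve | $q^2F^{1/(2p+1)}\log(1/\varepsilon)$ |
| This work | QCQP, and MKL with $p\ge1$ | Subproblem (5) | $\min\{F,n\}^{1/3}\log(1/\varepsilon)$ |

*Table 1: Step counts, with $1/p+1/q=1$ and other logarithmic factors omitted.*

Our step is stronger than a linear solve: for QCQP it is a linearly constrained quadratic program. We therefore claim nothing new for linear programming. The gain is for constraints of high rank, where the input has $Fn^2$ entries and the subproblem has only $O(n^2+Fn)$. Section 3.3 shows that, for $F\ge n$, such a step costs about as much as one pass over the input.

Several ingredients have precedents. Trading a blocked step for a dual gain is the width reduction of [10], also used in [4]. Linearizing inside a penalty goes back to Fletcher [11], and second-order MKL updates appear in [12]. Our scores adapt Vaidya's hybrid barrier [13] and the Lewis-type weights of [14, 5]. The lower bound uses a resisting oracle in the style of [15].

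Section 3.1 gives the algorithm and Section 3.2 proves its convergence. Sections 3.3 and 3.4 treat the arithmetic cost and the lower bound.

## 3 Proposed MKL via Multi-Epochs Linearization

### 3.1 Problem Formulation and Solution

Let $F\ge2$ and $\mathcal D=\{d\ge0:\|d\|_p\le1\}$. Given convex losses $\ell_i:\mathbb R\to[0,\infty)$, a parameter $\lambda>0$, and features $\phi_i^k$ with Gram matrices $K_k$, the MKL problem is
$$\min_{d\in\mathcal D,\;w}\quad \frac\lambda2\sum_{k=1}^F\frac{\|w^k\|^2}{d_k}+\frac1n\sum_{i=1}^n\ell_i\Big(\sum_k\langle w^k,\phi^k_i\rangle\Big).\tag{1}$$
Let $J(d)$ be its minimum over $w$, let $J^*$ be its optimal value, and let $g_0=\frac1n\sum_i\ell_i(0)$.

We solve a more general problem. Let $f$ be a proper closed convex function on $\mathbb R^n$. Let $\varphi_1,\dots,\varphi_F$ be quadratic functions with quadratic parts $\alpha^\top Q_k\alpha$, where $Q_k\succeq0$. Put $Q_d=\sum_kd_kQ_k$, define $K_d$ likewise, and let $\sigma(u)=\max_{d\in\mathcal D}\langle d,u\rangle=\|u_+\|_q$. Consider
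$$\Theta(\alpha)=f(\alpha)+\sigma(\varphi(\alpha)),\qquad D(d)=\inf_\alpha\big[f(\alpha)+\langle d,\varphi(\alpha)\rangle\big].\tag{2}$$
Then $D(d)\le\Theta(\alpha)$ for $d\in\mathcal D$, and the aim is to make this gap small. We assume a point $\alpha_0$ and a number $\Gamma>0$ with
$$\Theta(\alpha_0)-D(d)\le\Gamma\qquad\text{for all }d\in\mathcal D.\tag{3}$$

**Lifting.** For $z=(\beta,u)\in\mathbb R^n\times\mathbb R^F$, define
$$h(z)=f(\beta)+\sigma(u),\qquad r_k(z)=\varphi_k(\beta)-u_k,$$
and the seminorms $\|z\|_k^2=\beta^\top Q_k\beta$ and $\|z\|_d^2=\beta^\top Q_d\beta$. Minimizing $\Theta$ is the same as minimizing $h$ subject to $r\le0$. The linearization of $r_k$ at $z'$ is the affine function
$$r_k(z;z')=r_k(z)-\|z-z'\|_k^2 .$$
For $d\ge0$, the infimum of $h+\langle d,r\rangle$ equals $D(d)$ if $d\in\mathcal D$, and $-\infty$ otherwise.

**Scores.** The method uses scores $\chi_k(d)$, defined for $d>0$, and two numbers $N,\Lambda$. There are two choices.

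- **(A)** $\chi_k(d)=1/d_k$, with $N=F$ and $\Lambda=1$.
- **(B)** For $n\le F$, take $N=4n$, $\Lambda=1+\lceil\log_2F\rceil$, and
$$\chi_k(d)=\psi_k\cdot\Big(\frac{2n}{d_k\psi_k}\Big)^{1/\Lambda},\qquad \psi_k=\operatorname{tr}(Q_d^\dagger Q_k)+\frac n{Fd_k}.$$

The descent parameters are
$$\eta=\frac1{128\Lambda N^{1/3}},\qquad \gamma=8\Lambda\eta\le\frac1{16},\qquad M=256\Lambda N .$$

**State.** We keep a point $x=(\alpha,t)$ with slacks $s_k=-r_k(x)$, positive coefficients $d\in\mathcal D$, and a number $\mu>0$. They will satisfy
$$s_k\ge\mu\chi_k(d)\quad\forall k,\qquad\qquad h(x)-D(d)\le M\mu.\tag{4}$$

**Subproblem.** Let $I=\{k:s_k\le2\mu\chi_k(d)\}$, and define the penalty
$$\rho(r)=\frac18\sum_kd_k(r_k)_++\gamma\sum_{k\in I}d_k(r_k+5s_k)_++\frac\mu{16}\max_k\frac{(r_k)_+}{s_k}.$$
The first term raises the coefficients of violated constraints. The second protects small slacks, and the third converts the worst violation into dual progress. The subproblem at $z'$ is
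$$\min_z\;P(z;z')=h(z)+(1-\eta)\langle d,r(z)\rangle+\rho(r(z;z'))\qquad\text{s.t. } r(z;x)\le0.\tag{5}$$
It involves the single matrix $Q_d$. The individual matrices enter only through $2F$ affine functions.

The multipliers of (5) are $\nu\ge0$ for the constraints and $e=e'+e''+e'''$ for the three penalty terms. The three vectors are nonnegative and satisfy
$$e'\le d/8,\qquad e''_k\le\gamma d_k\mathbf 1_{k\in I},\qquad\langle e''',s\rangle\le\mu/16 .$$
The Lagrangian is
$$\mathcal L(z)=h(z)+(1-\eta)\langle d,r(z)\rangle+\langle e,r(z;z')\rangle+5\langle e'',s\rangle+\langle\nu,r(z;x)\rangle .$$
A *$\delta$-solution* is a feasible $z$, together with multipliers, such that $P(z;z')-\inf\mathcal L\le\delta$. One exists for every $\delta>0$, since $x$ is strictly feasible and $P\ge D((1-\eta)d)>-\infty$. We use
$$\delta=\frac{\gamma\mu}{2F}\le\frac\mu{32}.$$

---

**Algorithm 1** Multi-Epochs Linearized MKL

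**Require:** $p,\alpha_0,\Gamma,\varepsilon$, and scores (A) or (B)

1. Take $d$ from Proposition 1(iv). Set $\mu\leftarrow2\Gamma/M$ and $x\leftarrow(\alpha_0,\varphi(\alpha_0)+\mu\chi(d))$.
2. **While** $M\mu>\varepsilon\Gamma$, run an epoch:
   - Set $z\leftarrow x$.
   - **Repeat** $z'\leftarrow z$ and $(z,e,\nu)\leftarrow$ a $\delta$-solution of (5), **until** $\|z-z'\|_d^2\le\mu$.
   - Set $v\leftarrow\max_k\,(r_k(z))_+/s_k$.
   - **If** $\eta^2v\le1/(32\Lambda)$, set $x\leftarrow(1-\eta)x+\eta z$ and $\mu\leftarrow(1-\eta/2)\mu$ (*moving epoch*).
   - **Else** set $\mu\leftarrow(1-\eta)\mu$ (*blocked epoch*).
   - Update $d\leftarrow(1-\eta)d+e+\nu$.
3. **Return** $\alpha,d$.

---

### 3.2 Convergence Analysis

**Proposition 1:** *Both choices of scores have the following properties.*

1. *(i) $Q_k\preceq\chi_k(d)\,Q_d$.*
2. *(ii) $d_k\chi_k(d)\ge1/F$ and $\sum_kd_k\chi_k(d)\le N$.*
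3. *(iii) If $d'\ge ad$ and $d'_k\ge ab\,d_k$, with $a>0$ and $b\ge1$, then $\chi_k(d')\le\chi_k(d)/(ab^{1/\Lambda})$.*
4. *(iv) With at most $\Lambda$ evaluations of $\chi$, one finds a positive $d\in\mathcal D$ with $\sigma(\chi(d))\le N\Lambda$.*

*Proof.* For (A) the claims are immediate, with $d_k=F^{-1/p}$ in (iv). Consider (B).

All matrices $Q_d$ with $d>0$ have the same range, which contains the range of $Q_k$. Bounding the largest eigenvalue by the trace gives $Q_k\preceq\psi_kQ_d$. Moreover, $d_k\psi_k\ge n/F$ and $\sum_kd_k\psi_k\le2n$. Hence $\psi_k\le\chi_k\le2\psi_k$, which gives (i) and (ii). Property (iii) follows from
$$\chi_k=(2n/d_k)^{1/\Lambda}\psi_k^{1-1/\Lambda}\qquad\text{and}\qquad\psi_k(d')\le\psi_k(d)/a .$$

For (iv), start from $d_k^p=1/F$. In each round, double $d_k^p$ for every $k$ with $d_k\chi_k(d)>Nd_k^p$. By (iii), an index that is not doubled in some round is never doubled later. By (ii), an index with $d_k^p\ge1$ is not doubled, and each round adds at most 1 to $\sum_kd_k^p$. The process therefore ends after at most $\Lambda-1$ rounds, with $\sum_kd_k^p\le\Lambda$.

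Now rescale so that $\|d\|_p=1$. The products $d_k\chi_k(d)$ are unchanged, so $\chi_k(d)\le N\Lambda d_k^{p-1}$. Thus $\|\chi(d)\|_q\le N\Lambda$. □

**Proposition 2:** *Assume that (4) holds at the start of an epoch. Then the inner loop stops after $O(\log M)$ subproblems. Write $P(z)=P(z;z)$. The final point $z$ and the new coefficients $d^+$ satisfy $d^+\in\mathcal D$ and*
$$D(d^+)\ge P(z)-\tfrac12\eta M\mu,\tag{6}$$
$$r_k(z)>2s_k\ \Rightarrow\ e_k\ge\frac{d_k}{16},\qquad\qquad k\in I,\ r_k(z)>-3s_k\ \Rightarrow\ e_k\ge\frac{\gamma d_k}2 .\tag{7}$$

*Proof.* By Proposition 1(i) and (4), every $z$ satisfies
$$\mu\|z\|_k^2\le s_k\|z\|_d^2.\tag{8}$$
The penalty $\rho$ is nondecreasing, and $\frac18+\gamma+\frac1{16}\le\frac14$. Together with (8), this gives
$$P(z;z')\le P(z)\le P(z;z')+\tfrac14\|z-z'\|_d^2.\tag{9}$$
Since $h+\langle d,r\rangle\ge D(d)$ and $\eta\le1/8$, every $z$ also satisfies
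$$P(z)\ge(1-\eta)D(d)+\eta h(z),\qquad P(z)\ge D(d)+\frac\mu{16}\max_k\frac{(r_k(z))_+}{s_k}.\tag{10}$$

*Length of the inner loop.* Let $z_0=x,z_1,\dots$ be the inner iterates. Put $P_j=P(\cdot\,;z_j)$ and $E_j=\|z_{j+1}-z_j\|_d^2$. The function $P_j-\frac34\|\cdot\|_d^2$ is convex, and $z_{j+1}$ minimizes $P_j$ to within $\delta$. Evaluating $P_j$ at the midpoint of $z_{j+1}$ and any feasible $z$ gives
$$P_j(z)\ge P_j(z_{j+1})-2\delta+\tfrac38\|z-z_{j+1}\|_d^2.\tag{11}$$
Apply (11) to $P_j$ at $z_{j+2}$, and to $P_{j+1}$ at $z_{j+1}$. With (9), we obtain
$$P(z_{j+2})\ge P(z_{j+1})-\tfrac14E_j+\tfrac38E_{j+1}-2\delta,$$
$$P(z_{j+1})\ge P(z_{j+2})+\tfrac18E_{j+1}-2\delta.$$
Their sum gives $E_{j+1}\le\frac12E_j+8\delta$.

The second inequality also holds for $j=-1$. We have $P(z_1)\ge D(d)$ by (10), and $P(x)\le h(x)$ because $4\gamma\le1-\eta$. Hence $E_0\le8(M\mu+2\delta)\le9M\mu$. It follows that $E_j\le2^{-j}\cdot9M\mu+\mu/2$, which is at most $\mu$ once $j\ge\log_2(18M)$.

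*Dual value.* Linearizations underestimate $r$, so everywhere
$$\mathcal L\le h+\langle d^+,r\rangle+5\langle e'',s\rangle .$$
Since $\inf\mathcal L$ is finite, $d^+\in\mathcal D$. The definition of $I$ and Proposition 1(ii) give
$$5\langle e'',s\rangle\le10\gamma N\mu=\tfrac5{16}\eta M\mu .$$
By (9) and the stopping rule,
$$D(d^+)\ge P(z)-\tfrac14\mu-\delta-\tfrac5{16}\eta M\mu .$$
As $\eta M=2N^{2/3}\ge2$, we have $\frac14\mu+\delta\le\frac9{64}\eta M\mu$. This proves (6).

*Multipliers.* Put $\tilde r=r(z;z')$. By (8) and the stopping rule, $\tilde r_k\ge r_k(z)-s_k$. The difference $P(z;z')-\mathcal L(z)$ is at most $\delta$ and is a sum of nonnegative terms. Among these terms are
$$\tfrac18d_k(\tilde r_k)_+-e'_k\tilde r_k\qquad\text{and, for }k\in I,\qquad\gamma d_k(\tilde r_k+5s_k)_+-e''_k(\tilde r_k+5s_k).$$
If $r_k(z)>2s_k$, then $\tilde r_k>s_k$, so $e'_k\ge d_k/8-\delta/s_k$. If $k\in I$ and $r_k(z)>-3s_k$, then $\tilde r_k+5s_k>s_k$, so $e''_k\ge\gamma d_k-\delta/s_k$. Finally, $d_ks_k\ge\mu/F$ gives $\delta/s_k\le\gamma d_k/2$, and (7) follows. □

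**Proposition 3:** *Every epoch preserves (4).*

*Proof.* Updated quantities carry a plus sign. In every epoch $d^+\ge(1-\eta)d$.

*Blocked epoch.* Here
$$\frac v{16}>\frac1{512\Lambda\eta^2}=32\Lambda N^{2/3}\ge16\eta M .$$
By (6) and the second bound in (10), $D(d^+)\ge D(d)+\eta M\mu$. Hence $h(x)-D(d^+)\le M\mu^+$. Proposition 1(iii) gives $\mu^+\chi_k(d^+)\le\mu\chi_k(d)\le s_k$.

*Moving epoch: the gap.* Convexity of $h$, (6) and the first bound in (10) give
$$h(x^+)-D(d^+)\le(1-\eta)\big(h(x)-D(d)\big)+\tfrac12\eta M\mu\le M\mu^+ .$$

*Moving epoch: the slacks.* Since $r_k$ is quadratic,
$$r_k(x^+)=(1-\eta)r_k(x)+\eta(1-\eta)\,r_k(z;x)+\eta^2r_k(z).$$
The middle term is nonpositive by the constraints of (5). This gives the central inequality
$$s_k^+\ge(1-\eta)s_k-\eta^2r_k(z).\tag{12}$$

Suppose that $e_k\ge(b-1)d_k$ for some $b\ge1$. Then $d_k^+\ge(1-\eta)b\,d_k$. Proposition 1(iii) and Bernoulli's inequality give
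$$(1-\eta)\,\mu^+\chi_k(d^+)\le\Big(1-\frac{b-1}{b\Lambda}\Big)\mu\chi_k(d).\tag{13}$$
It suffices to show that $(1-\eta)s_k^+$ is at least the right side of (13). There are three cases.

1. *$r_k(z)\le-3s_k$.* Convexity gives $s_k^+\ge(1+2\eta)s_k$, so $(1-\eta)s_k^+\ge s_k$. Take $b=1$.

2. *$-3s_k<r_k(z)\le2s_k$.* By (12), $(1-\eta)s_k^+\ge(1-3\eta)s_k$. If $k\notin I$, then $\mu\chi_k(d)<s_k/2$, and $b=1$ suffices. If $k\in I$, then (7) allows $b=1+\gamma/2$, for which $\frac{b-1}{b\Lambda}=\frac{4\eta}b\ge3\eta$.

3. *$r_k(z)>2s_k$.* By (12) and the test on $v$,
$$(1-\eta)s_k^+\ge\Big(1-2\eta-\frac1{32\Lambda}\Big)s_k\ge\Big(1-\frac3{64\Lambda}\Big)s_k .$$
Now (7) allows $b=17/16$, for which $\frac{b-1}{b\Lambda}=\frac1{17\Lambda}>\frac3{64\Lambda}$. □

**Theorem 1:** *Let $1\le p<\infty$ and $0<\varepsilon<1$, and assume (3). With the better of the two score choices, Algorithm 1 returns $\alpha$ and $d\in\mathcal D$ with $\Theta(\alpha)-D(d)\le\varepsilon\Gamma$ after*
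$$O\big(\min\{F^{1/3},\,n^{1/3}\log F\}\cdot\log(2/\varepsilon)\big)$$
*epochs. Each epoch solves $O(\log F)$ subproblems (5) and makes $O(\log F)$ passes over $Q_1,\dots,Q_F$. All constants are absolute.*

*Proof.* Initially $s=\mu\chi(d)$. By subadditivity of $\sigma$ and Proposition 1(iv),
$$h(x)-D(d)\le\Gamma+N\Lambda\mu\le M\mu .$$
Thus (4) holds at the start, and Proposition 3 maintains it. The quantity $M\mu$ starts at $2\Gamma$ and is multiplied by at most $1-\eta/2$ in each epoch. There are therefore at most $\lceil256\Lambda N^{1/3}\ln(2/\varepsilon)\rceil$ epochs. At the end, $\varphi(\alpha)\le t$ gives $\Theta(\alpha)\le h(x)\le D(d)+\varepsilon\Gamma$.

Proposition 2 bounds the number of subproblems, since $\log M=O(\log F)$. Each of them needs one pass, to compute the products $Q_k\beta$. Forming $Q_d$ and the scores takes two more passes per epoch. □

**Corollary 1:** *Within the bounds of Theorem 1, one finds $d\in\mathcal D$ with $J(d)-J^*\le\varepsilon g_0$ for the MKL problem (1). One single-kernel solve with $K_d$ then gives $w$.*

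*Proof.* The case $g_0=0$ is trivial. Otherwise take
$$f(\alpha)=\frac1n\sum_i\ell_i^*(-\alpha_i),\qquad\varphi_k(\alpha)=\frac{\alpha^\top K_k\alpha}{2\lambda n^2}.$$
Fenchel duality gives $J(d)=-D(d)$. Since $\Theta(0)\le0$ and $J(d)\le g_0$, assumption (3) holds with $\alpha_0=0$ and $\Gamma=g_0$. The claim follows from $J^*\ge-\Theta(\alpha)$. □

### 3.3 Arithmetic Cost

We count real arithmetic operations. Here $\tilde O$ hides factors polylogarithmic in $F$, $1/\varepsilon$, $1/\Gamma$ and the magnitude of the data. We use two published results.

- The cutting-plane method of [9] minimizes a convex function over a box in $\mathbb R^n$ to high accuracy with $\tilde O(n)$ value and subgradient evaluations and $\tilde O(n^3)$ further operations, in expectation. It stops once its cuts enclose a thin region. Its guarantee thus applies to every convex function with the same oracle answers and the same Lipschitz bound.
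- A convex quadratic program with $\tilde O(n)$ variables and linear constraints can be solved to high primal-dual accuracy in $\tilde O(n^3)$ operations [16].

**Theorem 2:** *Let $p=1$ and $F\ge n$, let $f$ be a convex quadratic restricted to a box, and assume (3). Then Algorithm 1 can be implemented with $\tilde O(Fn^{7/3})$ expected operations.*

*Proof.* Use scores (B). A pass, including the pseudo-inverse of $Q_d$, costs $O(Fn^2)$. It remains to find a $\delta$-solution of (5) with $\tilde O(Fn^2)$ operations.

For $p=1$ we have $\sigma(u)=\max(0,u_1,\dots,u_F)$. The other terms of (5) are nonincreasing in $u$, and raising $u$ preserves feasibility. We may therefore take $u=u_0\mathbf 1$ with $u_0\ge0$. For fixed $\beta$, this leaves a convex piecewise linear problem in one variable with $O(F)$ pieces. Sorting its breakpoints gives an optimal $u_0$ and optimal multipliers in $O(Fn+F\log F)$ operations.

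Let $R(\beta)$ be the resulting value. By linear programming duality, $R(\beta)$ is the maximum of $\inf_u\mathcal L(\beta,u)$ over the multipliers with $d^+\in\mathcal D$. Thus $R$ is a fixed quadratic plus a maximum of affine pieces, and each evaluation supplies a maximizing piece. The cutting-plane method finds a $\delta/2$-minimizer $\beta$ of $R$ in $\tilde O(Fn^2+n^3)$ operations.

Let $R'\le R$ keep only the $\tilde O(n)$ pieces that were returned. It gives the same oracle answers as $R$, so $\min R'\ge R(\beta)-\delta/2$. Minimizing $R'$ is a quadratic program of size $\tilde O(n)$. Its dual supplies convex weights on the pieces that certify $\min R'$ to within $\delta/2$. Averaging the corresponding multipliers gives a $\delta$-solution. □

Theorem 2 covers ℓ₁-MKL with the hinge loss. It also covers any feasible convex QCQP
$$\min\{\varphi_0(\alpha):\ \varphi_k(\alpha)\le0\text{ for }k=1,\dots,F,\ \ \alpha\text{ in a box}\}$$
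with $F\ge n$. Suppose that $|\varphi_k|\le W$ on the box for $k=0,\dots,F$, and let $\zeta>0$ be the target error. Take $f=\varphi_0$ on the box and multiply the constraints by $C=1+2W/\zeta$. Then (3) holds with $\Gamma=2W(1+C)$. A gap of $\zeta$ gives a point whose objective excess and constraint violations are all at most $\zeta$.

For comparison, standard path following takes $\tilde O(F^{3/2}n^2)$ operations, and cutting planes take $\tilde O(Fn^3)$. At $F=n$, Theorem 2 lowers the path-following exponent from $7/2$ to $10/3$.

### 3.4 Optimality in the Number of Kernels

Take $p=1$, $\lambda=1/n$ and $\ell_i(a)=\frac12(a-y_i)^2$. Writing $\mathrm{Id}$ for the identity matrix,
$$J(d)=\frac1{2n}\,y^\top(\mathrm{Id}+K_d)^{-1}y .$$
In a *round of size $m$*, a method chooses any $d\ge0$ and any $m$ vectors. For each chosen vector $a$, it receives $(\mathrm{Id}+K_d)^{-1}a$ and all the products $K_ka$. It knows $y$, and all other computation is free.

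Algorithm 1 with scores (A) fits this model. Write $\beta'$ for the first component of $z'$. The optimal $\beta$ in (5) lies in the span of $(\mathrm{Id}+(1-\eta)K_d)^{-1}$ applied to $y$ and to the $2F$ vectors $K_k\alpha$ and $K_k\beta'$. Each subproblem thus takes two rounds of size at most $2F+1$. The total is $O(F^{1/3}\log F\log(2/\varepsilon))$ rounds.

**Theorem 3:** *Let $L=\lfloor F^{1/3}\rfloor$, $T+1\le L/60$ and $n>mT+L$. For every deterministic method that uses $T$ rounds of size $m$ and returns $d\in\mathcal D$, there is an instance with $J(d)-J^*>g_0/10$.*

*Proof.* We choose orthonormal vectors $o_0=y,o_1,\dots,o_L$, indices $k_1,\dots,k_L$ and numbers $b_1,\dots,b_L\in[0,1]$ as the method runs. Put $\xi_0=\langle o_0,\alpha\rangle$ and $\xi_j=\sqrt L\,\langle o_j,\alpha\rangle$ for $j\ge1$. Let $B$ be symmetric and tridiagonal, with diagonal entries 3 and $B_{j-1,j}=b_j$. Its eigenvalues lie in $[1,5]$. Define the kernels by
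$$\alpha^\top K_k\alpha=\frac1L\Big(\xi^\top B\xi+F\sum_{j:\,k_j=k}(\xi_j-\xi_{j-1})^2\Big).$$

In round $j$, given the coefficients $d$, let $k_j$ index a smallest coefficient. Set $b_j=Fd_{k_j}/\|d\|_1$, or $b_j=0$ if $d=0$. Choose $o_j$ orthogonal to $o_0,\dots,o_{j-1}$ and to all vectors queried so far, including those of round $j$.

This choice of $b_j$ cancels the coefficient of $\xi_{j-1}\xi_j$ in $\alpha^\top K_d\alpha$. Hence $K_d$ leaves $\operatorname{span}(o_0,\dots,o_{j-1})$ invariant. Each queried vector is the sum of a vector in this span and a vector annihilated by all the kernels. The answers therefore depend only on choices already made.

Treat the returned $d$ as round $T+1$, with no vectors. Complete the instance arbitrarily, keeping the remaining $o_j$ orthogonal to all queries. For every $d$,
$$g_0/J(d)=\min\{\alpha^\top(\mathrm{Id}+K_d)\alpha:\ \xi_0=1\}.$$
For the returned $d$, test this with $\xi_0=\dots=\xi_T=1$ and all other components zero. Since $Fd_{k_{T+1}}\le1$,
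$$g_0/J(d)\le1+6(T+1)/L\le1.1 .$$

Now let $d^*\in\mathcal D$ place mass $1/L$ on each $k_j$, counted with multiplicity. Whenever $\xi_0=1$,
$$\alpha^\top(\mathrm{Id}+K_{d^*})\alpha\ge1+\frac1L\sum_j\xi_j^2+\frac F{L^2}\sum_j(\xi_j-\xi_{j-1})^2 .$$
If every $\xi_j\ge1/2$, the second term is at least $1/4$. Otherwise, Cauchy–Schwarz shows that the third term is at least $F/(4L^3)\ge1/4$. Hence $J^*\le\frac45g_0$, and
$$J(d)-J^*\ge\Big(\frac{10}{11}-\frac45\Big)g_0>\frac{g_0}{10}.\qquad\square$$

For large $n$, the deterministic round complexity of ℓ₁-MKL is therefore $F^{1/3}$ up to logarithmic factors, from constant down to inverse-polynomial error. Theorem 3 does not cover randomized methods, and it does not show that the exponent of $n$ in Theorem 1 is optimal.
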